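# The price of principal component truncation in network function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The network function-on-scalar Lasso (NFL) of Sha and Li is analyzed in a Hilbert space but computed from the first $K$ principal components of the $n$ response curves. We determine what this truncation costs. For Gaussian errors and coefficients in a ball of the NFL penalty, we bound from below the worst-case prediction risk of every estimator confined to $K\le n/2$ components. The bound holds for every weighted graph, design and error covariance. For a fixed number of covariates, it is attained up to constant factors in the risk and in $K$. In the intercept-only model at the usual scaling, the least favorable covariance of unit trace turns the rates $n^{-2/3}$ on a path and $n^{-1/2}$ on a square grid into $K^{-2/3}$ and $K^{-1/2}$, for $3\le K\le n/\log^3(2n)$. The matching upper bound rests on a multiway isoperimetric inequality: on any weighted graph, $k$ orthonormal functions can be rounded to $k$ disjoint normalized indicators whose total variations sum to at most a universal constant times the joint total variation of the functions.

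**Keywords:** functional data analysis; function-on-scalar regression; principal components; minimax lower bound; higher-order Cheeger inequality

**Mathematics Subject Classification:** 62R10, 62J07, 62C20, 05C50

## 1. Introduction

Regression with functional responses is usually carried out on finitely many scores. A common choice is to project the curves on their leading functional principal components (FPCs) and fit a multivariate model to the result. The accuracy of the fit then depends on how much of the signal survives the projection.

Sha and Li [1] follow this route. Their NFL combines the function-on-scalar Lasso [2] with the graph penalty of the network Lasso [3], so that each subject has its own coefficient curves and neighboring subjects are encouraged to share them. Their error bound concerns the untruncated minimizer, whereas their algorithm solves a problem in $K$ response scores. They motivate this step by the optimality of FPCs for approximating the responses, and expect a small $K$ to be enough in most applications.

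It is classical that components of low variance can matter in regression [4]. Minimax rates are known for function-on-scalar regression with smooth coefficients common to all subjects [5], and for scalar total variation denoising on paths and grids [6–8]. These results do not quantify the loss from a basis learned from the responses when the coefficients vary over a graph. To do so, one must know how many directions a function-valued signal of small total variation can occupy.

In the plane, this is a question of nonlinear approximation of functions of bounded variation [9]. On general graphs, the closest results are the higher-order Cheeger inequalities [10, 11], which round Laplacian eigenfunctions to disjoint sets of small conductance. There a loss of $\sqrt{\log k}$ is unavoidable, even when $2k$ eigenfunctions are used to produce $k$ sets. The passage from Sobolev inequalities to inequalities for orthonormal systems is also known for quadratic energies [12]. Our problem pairs total variation with the Euclidean norm. We show that for this pairing all $k$ sets can be obtained, with a constant independent of $k$. We know of no earlier inequality of this kind on arbitrary weighted graphs.

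The contributions are as follows.

(1) We prove this multiway inequality (Theorem 1). With one covariate, it determines the largest possible value of each singular value of the signal up to a universal constant.

(2) We give a lower bound for all estimators built on $K\le n/2$ response components, and a matching upper bound for a fixed number of covariates (Theorem 2). Neither contains a logarithm.

(3) We show that suitably tuned NFL attains the upper bound, apart from a logarithmic factor on the term unrelated to truncation (Theorem 3). Consequently, with a fixed number of covariates, no graph allows $K$ below $n/\mathrm{polylog}(n)$ to preserve the untruncated risk for all covariances of a given trace (Corollary 2). Both statements require that the coefficient ball not be too small.

Section 2 sets up the model and Section 3 states the results. Section 4 evaluates them on paths and grids, and Section 5 concludes. Proofs are in the Appendix.

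## 2. The truncated NFL model

### 2.1. Preliminaries

Let $\mathcal H=L^2[0,1]$, and let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $n$ subjects with weights $\omega_{ij}>0$. We observe
$$y_i=\sum_{d=1}^p x_{id}\beta^i_d+\varepsilon_i,\qquad i=1,\dots,n,$$
written $y=Z\beta+\varepsilon$. Fix $\rho\ge0$. For a map $f$ from $\mathcal V$ to a Hilbert space, put
$$J_0(f)=\rho\sum_i\|f_i\|+\sum_{(i,j)\in\mathcal E}\omega_{ij}\|f_i-f_j\|,\qquad J(\beta)=\sum_{d=1}^pJ_0(\beta_d),$$
where $\beta_d=(\beta_d^i)_{i\in\mathcal V}$. The NFL with parameters $\alpha_1=\rho\alpha_2$ and $\alpha_2$ minimizes
$$\tfrac12\|y-Z\beta\|^2+\alpha_2J(\beta).\tag{2.1}$$

We identify $\mu\in\mathcal H^n$ with the operator $v\mapsto(\langle\mu_i,v\rangle)_{i\le n}$, whose singular values are $s_1(\mu)\ge s_2(\mu)\ge\cdots$. Thus $\|\mu\|^2=\sum_i\|\mu_i\|^2=\sum_ks_k(\mu)^2$. Matrices act on the subject and covariate indices, and projections in $\mathcal H$ act on each curve. The letters $c,C$ denote positive universal constants.

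### 2.2. Truncation and risk

Let $P_K$ project on $K$ leading eigenfunctions of $\sum_iy_i\otimes y_i$. Centering is discussed in Remark 3. The truncated NFL minimizes (2.1) over coefficients whose curves lie in the range of $P_K$, which amounts to the score problem (3.5) of [1].

For $V>0$, define
$$R=\inf_{\widehat\beta}\sup_{J(\beta)\le V}\mathbb E\|Z(\widehat\beta-\beta)\|^2,\qquad T_K=\sup_{J(\beta)\le V}\mathbb E\|(I-P_K)Z\beta\|^2.$$
Let $R_K$ be defined like $R$, with the infimum restricted to estimators satisfying $P_K\widehat\beta=\widehat\beta$. These include the truncated NFL with any data-driven $\alpha_1,\alpha_2$, and with any data-driven number of components not exceeding $K$. Pythagoras' theorem and projection of an arbitrary estimator give
$$\max(R,T_K)\le R_K\le R+T_K.\tag{2.2}$$

### 2.3. The cut profile

For $S\subseteq\mathcal V$, let $b(S)=J_0(\mathbf 1_S)$. This is $\rho|S|$ plus the weight of the edges leaving $S$. Define
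$$\phi_k=\min_{S_1,\dots,S_k}\ \sum_{j=1}^k\frac{b(S_j)}{\max_d\big(\sum_{i\in S_j}x_{id}^2\big)^{1/2}},\qquad a_k=\frac V{\phi_k}\in[0,\infty].$$
The minimum is over disjoint sets with nonzero denominators, and is $\infty$ if there is no such family. Removing the most expensive set shows that $\phi_k/k$ is nondecreasing. Hence $ka_k$ is nonincreasing. Finally, put
$$\Psi(\tau)=\max_{k\ge1}\ k\min(\tau^2,a_k^2).$$

## 3. Theoretical properties

### 3.1. Assumptions

**Assumption 1.** The design $(x_{id})$ is deterministic and not identically zero.

**Assumption 2.** The errors are independent centered Gaussian elements with a common covariance $\Sigma$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with an orthonormal basis of eigenfunctions $e_1,e_2,\dots$, and $0<\sigma^2=\sum_l\lambda_l<\infty$.

**Remark 1.** We work on a ball of the penalty because the restricted eigenvalue condition in Assumption 5 of [1] cannot hold when $p\ge2$. Indeed, $Z$ annihilates a nonzero vector supported on two coefficients of one subject. That vector lies in the cone associated with its larger coordinate.

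### 3.2. A multiway isoperimetric inequality

**Theorem 1.** *Let $m_i\ge0$ be vertex masses on any weighted graph, and let $\rho\ge0$. Suppose that $\theta:\mathcal V\to\mathbb R^k$ satisfies $\sum_im_i\theta_i\theta_i^\top=I_k$. Then there are $k$ disjoint sets $S_1,\dots,S_k$ of positive mass such that*
$$\sum_{j=1}^k\frac{b(S_j)}{\sqrt{m(S_j)}}\le C\,J_0(\theta).$$

Conversely, the normalized indicators of any such sets form an admissible $\theta$ for which $J_0(\theta)$ is at most the left side. Only the value of $C$ can therefore be improved.

**Remark 2.** The measure $m_i\|\theta_i\|^2$, the use of an angular distance and the localization by Lipschitz cutoffs come from [10]; see also [13] for disjointly supported test functions. We replace the random partition of [10] by balls whose radii are chosen point by point, in the spirit of the covering argument in [14]. A separate treatment of balls of mass greater than one yields exactly $k$ sets. The square root in the denominator is essential to the argument, and the theorem makes no claim about conductance.

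**Corollary 1.** *For every $k\ge1$,*
$$\sup_{J(\beta)\le V}s_k(Z\beta)\ge a_k,\qquad \sup_{J(\beta)\le V}s_{p(k-1)+1}(Z\beta)\le Ca_k.$$
*The upper bound holds with any real Hilbert space in place of $\mathcal H$.*

### 3.3. Statistical limits of truncation

Define
$$\Gamma_K=\Psi\big(\sqrt{n\lambda_K}\big)+Ka_{2K}^2 .$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold on every weighted graph.*

*(a) $R\ge c\,\Psi(\sigma)$.*

*(b) If $1\le K\le n/2$, then $T_K\ge c\,\Gamma_K$ and*
$$R_K\ge c\,(R+\Gamma_K).$$

*(c) If $K\ge1$ and $L\ge(2p+1)K$, then $T_L\le Cp\{\Psi(\sigma)+\Gamma_K\}$ and*
$$R_L\le Cp\,(R+\Gamma_K).$$

The two terms of $\Gamma_K$ have different sources. The term $Ka_{2K}^2$ is lost by every $K$-dimensional basis, even one chosen with knowledge of $\beta$. The other term is the price of choosing the basis by response variance. It is the bound in (a) with the noise variance $\sigma^2$ replaced by $n\lambda_K$.

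The coefficients used in the lower bounds are of the kind NFL is designed for. They are constant on groups, and each subject has at most one active covariate.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $a_1\ge\sigma$. Put $\ell=\log(2np)$. There is a universal $C_0$ with the following property. Let $\alpha_2=C_0\,p\,\ell^{3/2}\Psi(\sigma)/V$, let $P$ be an orthogonal projection in $\mathcal H$, possibly depending on the data, and let $\widehat\beta$ minimize (2.1) over curves in its range. If $J(\beta)\le V$, then*
$$\mathbb E\|Z(\widehat\beta-\beta)\|^2\le\mathbb E\|(I-P)Z\beta\|^2+Cp\,\ell^{3/2}\Psi(\sigma).$$

Let $R_{\rm NFL}$ be the worst-case risk of this estimator when $P=I$.

**Corollary 2.** *Under Assumptions 1 and 2, if $K\le n/2$ and $\sigma\le\sqrt{n\lambda_K}\le a_1$, then*
$$R_K\ \ge\ \frac{c}{p\,\ell^{3/2}}\sqrt{\frac{n\lambda_K}{\sigma^2}}\;R_{\rm NFL}.$$

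When $\rho=0$, we have $a_1=\infty$, so the conditions involving $a_1$ hold automatically. For $\lambda_1=\dots=\lambda_K=\sigma^2/K$, the square root equals $\sqrt{n/K}$. A guarantee that truncation costs only a constant factor, uniformly over covariances of trace $\sigma^2$, then requires $K\gtrsim n/(p^2\ell^3)$ on every graph.

**Remark 3.** The basis in [1] is defined from the covariance, which corresponds to centering the responses. Part (b) of Theorem 2 is unchanged for that basis. If the sample mean is added as a further basis function, part (c) holds, and part (b) holds with $\Gamma_K$ replaced by $\max_{k\ge2}k\min(n\lambda_K,a_k^2)+(K-1)a_{2K}^2$.

## 4. Examples

Take $p=1$, $x_{i1}=1$, $\rho=0$, $\sigma=1$ and unit edge weights. Then $\phi_1=0$. Let $2\le k\le n$.

**Example 1: The path, with $V=1$.** Each of $k$ disjoint nonempty sets has a boundary edge, so Jensen's inequality gives $\phi_k\ge k^{3/2}n^{-1/2}$. Intervals of length $\lfloor n/k\rfloor$ attain this order.

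**Example 2: The $\sqrt n\times\sqrt n$ grid, with $V=\sqrt n$.** This is a simple model for the geographical networks considered in [1]. The grid isoperimetric inequality gives $b(S)\ge c\sqrt{|S|}$ for $|S|\le n/2$, which applies to all but one set of any disjoint family. Thus $\phi_k\ge c(k-1)$. Singletons give $\phi_k\le4k$.

Substitution gives Table 1 for $K\le n/2$. In its last row, $\gamma>1$ is fixed.

**Table 1.** Orders of magnitude in the two examples.

| Quantity | Path | Grid |
|---|---|---|
| $\Psi(1)/n$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $\Gamma_K/n$ | $\lambda_K^{2/3}+K^{-2}$ | $\lambda_K^{1/2}+K^{-1}$ |
| Least $K$ with $Ka_{2K}^2\lesssim\Psi(1)$ | $n^{1/3}$ | $n^{1/2}$ |
| Least $K$ with $\Gamma_K\lesssim\Psi(1)$, if $\lambda_k\asymp k^{-\gamma}$ | $n^{\max(1/\gamma,\,1/3)}$ | $n^{\max(1/\gamma,\,1/2)}$ |

By Theorems 2(a) and 3, the first row is the untruncated risk per subject up to a logarithmic factor, in agreement with the scalar rates [6–8]. The last two rows separate the cost of finite dimension from the cost of using response FPCs. With Brownian errors on a path, for example, response FPCs need order $n^{1/2}$ components to make the truncation loss $O(\Psi(1))$. A basis chosen with knowledge of the signal needs only order $n^{1/3}$.

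Always $\lambda_K\le1/K$, with equality for a flat spectrum of rank $K$. Theorems 2 and 3 therefore give, for $3\le K\le n/\log^3(2n)$,
$$\sup_{\operatorname{tr}\Sigma=1}\frac{R_K}{n}\asymp\begin{cases}K^{-2/3}&\text{on the path},\\ K^{-1/2}&\text{on the grid},\end{cases}$$
and the truncated NFL attains these orders. In this worst case, the number of components takes the place of the sample size.

## 5. Conclusions

Any prediction bound for the implemented NFL that holds uniformly on a ball of its penalty must be at least of order $\Gamma_K$, for $K\le n/2$ and whatever the tuning. For a fixed number of covariates, this term is the whole cost of truncation, up to constant factors in the risk and in $K$. It depends on the graph and design only through the cut profile, and on the errors only through $\lambda_K$.

Our upper and lower bounds separate when $p$ grows. Also, like the theory in [1], we impose no smoothness on the coefficient curves, and our lower bound uses curves in directions of low error variance. Smoothness aligned with $\Sigma$ could reduce the loss. Sharp bounds in these two settings remain open.

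## Appendix

### A. Proof of Theorem 1

**Part 1. Reduction to test functions.** Write $\|f\|_m^2=\sum_im_if_i^2$. For $f\ge0$, the coarea formula and Minkowski's inequality give
$$J_0(f)=\int_0^\infty b(\{f>t\})\,dt,\qquad \|f\|_m\le\int_0^\infty\sqrt{m(\{f>t\})}\,dt.$$
If $\|f\|_m>0$, some level set $S$ of positive mass therefore has $b(S)/\sqrt{m(S)}\le J_0(f)/\|f\|_m$. It suffices to find $k$ nonnegative functions with disjoint supports whose ratios $J_0(f)/\|f\|_m$ sum to at most $CJ_0(\theta)$.

On $\mathcal V'=\{i:\theta_i\ne0\}$, let $\Delta(i,j)$ be the sine of the angle between the lines through $\theta_i$ and $\theta_j$. This is a pseudometric, being $2^{-1/2}$ times the Frobenius distance between the projections on those lines. Let $B(i,r)$ denote its open balls, and put $\nu_i=m_i\|\theta_i\|^2$. The hypothesis gives $\nu(\mathcal V')=k$ and
$$\sum_{j\in\mathcal V'}\nu_j\{1-\Delta(z,j)^2\}=1\qquad(z\in\mathcal V').\tag{A.1}$$
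In particular, a ball of radius $1/2$ has $\nu$-mass at most $4/3$. Hence:

(∗) Two sets of $\nu$-mass greater than $2/3$ that lie in one ball of radius $1/2$ intersect.

Put $g_i=\rho\|\theta_i\|+\sum_{j\sim i}\omega_{ij}\|\theta_i-\theta_j\|$, so that $g(\mathcal V)\le2J_0(\theta)$. Let $\chi:\mathcal V'\to[0,1]$ be $\Lambda$-Lipschitz and vanish outside a set $U$. Define $f_\chi(i)=\chi_i\|\theta_i\|$ on $\mathcal V'$ and $f_\chi=0$ elsewhere. Then
$$\|f_\chi\|_m^2=\sum_i\nu_i\chi_i^2,\qquad J_0(f_\chi)\le(1+\Lambda)\,g(U).\tag{A.2}$$
To see the inequality, note that $\|\theta_i\|\Delta(i,j)$ is the distance from $\theta_i$ to the line through $\theta_j$, and so is at most $\|\theta_i-\theta_j\|$. This gives $|f_\chi(i)-f_\chi(j)|\le(1+\Lambda)\|\theta_i-\theta_j\|$, which also holds if an endpoint is outside $\mathcal V'$. Only edges meeting $U$ contribute.

**Part 2. Heavy balls.** Set $\delta=1/100$, and call $h\in\mathcal V'$ *heavy* if $\nu(B(h,\delta))>1$. Choose a maximal family $h_1,\dots,h_N$ of heavy vertices at pairwise distances at least $2\delta$; possibly $N=0$. Every heavy vertex is within $2\delta$ of some $h_a$. The balls $B(h_a,\delta)$ are disjoint, so by (∗) the pairwise distances in fact exceed $1/2-\delta$.

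Let $\bar r_i$ be the least radius of a closed ball about $i$ of $\nu$-mass greater than $2/3$. Let $z_a$ minimize $\bar r_i$ over $i\in B(h_a,1/4)$. Then $\bar r_{z_a}\le\delta$, and (∗) gives $\Delta(z_a,h_a)<2\delta$. Moreover,
$$i\in B(h_a,1/4),\quad r\le\min\{\delta,\Delta(i,z_a)/2\}\quad\Longrightarrow\quad\nu(B(i,r))\le2/3.\tag{A.3}$$
Otherwise $\bar r_{z_a}\le\bar r_i\le r$, and (∗) would give $\Delta(i,z_a)<r+\bar r_{z_a}\le2r$.

Let $t_i=\min_a\Delta(i,z_a)$, with $t_i=1$ if $N=0$. Summing (A.1) over the $z_a$ and keeping only the nearest center for each vertex gives
$$k-N\le\sum_i\nu_it_i^2.\tag{A.4}$$
Each heavy ball will supply one test function. The remaining ones come from a covering of the mass in (A.4).

**Part 3. Choice of radii.** For each $i$ with $\nu_it_i>0$, choose $r_i\in(0,\delta t_i]$ to maximize $r^2/\nu(B(i,r))$. The maximum exists because the denominator is a positive, left-continuous step function. Write $B_i=B(i,r_i)$ and $\eta B_i=B(i,\eta r_i)$. Comparison with the radii $r_i/8$ and $\delta t_i$ gives
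$$\nu(\tfrac18B_i)\ge\frac{\nu(B_i)}{64},\qquad t_i\sqrt{\nu(B_i)}\le\frac{2r_i}{\delta}.\tag{A.5}$$

Go through these vertices in order of decreasing radius, and keep a vertex unless it lies in the ball of one already kept. Call the resulting set $\mathcal I$. The balls $B_i$, $i\in\mathcal I$, cover all $j$ with $\nu_jt_j>0$, and the balls $\frac12B_i$ are disjoint.

Assign each such $j$ to one ball containing it. Let $w_i$ be the sum of $\nu_jt_j^2$ over the vertices assigned to $B_i$. Then $\sum_{\mathcal I}w_i\ge k-N$. Since $t_j\le2t_i$ on $B_i$, we also have $w_i\le4t_i^2\nu(B_i)$. Define the price of $i$ as
$$\pi_i=\frac{g(\frac12B_i)}{r_i\sqrt{\nu(B_i)}}.$$
By (A.5) and $t_i\le1$,
$$\sum_{i\in\mathcal I}w_i\pi_i\le\frac8\delta\sum_{i\in\mathcal I}g(\tfrac12B_i)\le\frac{16}\delta J_0(\theta).\tag{A.6}$$

**Part 4. Selection.** Partition $\mathcal I$ into the classes $\mathcal I_a=\mathcal I\cap B(h_a,1/10)$ and singletons. Every class has total weight at most one. Indeed, the vertices assigned to balls of $\mathcal I_a$ have $\nu$-mass at most $4/3$ and satisfy $t_j\le1/10+3\delta$. A vertex $i$ outside all the $\mathcal I_a$ is not heavy, so $w_i\le\nu(B(i,\delta))\le1$.

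If $N\ge k$, put $\mathcal I^*=\emptyset$. Otherwise there are at least $k-N$ nonempty classes. Take the cheapest member of each, and let $\mathcal I^*$ consist of the $k-N$ cheapest of these. The class weights lie in $[0,1]$ and sum to at least $k-N$, so
$$\sum_{i\in\mathcal I^*}\pi_i\le\sum_{i\in\mathcal I}w_i\pi_i\le CJ_0(\theta).\tag{A.7}$$

**Part 5. The test functions.** For $i\in\mathcal I^*$, take an $(8/r_i)$-Lipschitz cutoff $\chi_i$ equal to one on $\frac18B_i$ and zero outside $\frac14B_i$. By (A.2) and (A.5), the ratio of $f_{\chi_i}$ is at most $72\pi_i$.

For $a\le N$, take a $(1/\delta)$-Lipschitz cutoff $\xi_a$ equal to one on $B(h_a,\delta)$ and zero outside $B(h_a,2\delta)$. These cutoffs have disjoint supports, $\|f_{\xi_a}\|_m>1$, and $\sum_aJ_0(f_{\xi_a})\le CJ_0(\theta)$.

The support of $\xi_a$ can meet $B_i$ only if $i\in\mathcal I_a$, and $\mathcal I^*$ contains at most one member of $\mathcal I_a$. If it contains such an $i$, replace $\xi_a$ by $\xi_a(1-\widetilde\chi_i)$. Here $\widetilde\chi_i$ is a $(4/r_i)$-Lipschitz cutoff equal to one on $\frac14B_i$ and zero outside $\frac12B_i$.

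By (A.3), $\nu(B_i)\le2/3$, so the modified function has squared norm at least $1/3$. The product $\xi_a\widetilde\chi_i$ is $(5/r_i)$-Lipschitz, so the modification increases $J_0$ by at most
$$J_0(f_{\xi_a\widetilde\chi_i})\le 6\,g(\tfrac12B_i)/r_i\le6\pi_i.$$
We now have at least $k$ functions with disjoint supports. By (A.7), their ratios sum to at most $CJ_0(\theta)$. □

### B. Proof of Corollary 1

**Part 1. Lower bound.** We may assume $\phi_k<\infty$. Let sets $S_j$ and covariates $d_j$ attain $\phi_k$. Put $\kappa_j=(\sum_{i\in S_j}x_{id_j}^2)^{1/2}$ and $u_j=(x_{id_j}\mathbf 1_{S_j}(i)/\kappa_j)_{i\le n}$. The $u_j$ are orthonormal.

Given $v_1,\dots,v_k\in\mathcal H$ with $\|v_j\|\le a_k$, set $\beta^i_{d_j}=v_j/\kappa_j$ for $i\in S_j$, and set all other coefficients to zero. The triangle inequality gives
$$J(\beta)\le V,\qquad Z\beta=\sum_{j=1}^ku_j\otimes v_j.\tag{B.1}$$
Taking orthogonal $v_j$ of equal length proves the lower bound.

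**Part 2. Upper bound.** Write $Z\beta=\sum_d\mu_d$, with $(\mu_d)_i=x_{id}\beta_d^i$. Suppose $s_k(\mu_d)>0$, and let $\psi_1,\dots,\psi_k$ be the leading right singular vectors of $\mu_d$. The map
$$\theta_i=\big(\langle\beta^i_d,\psi_l\rangle/s_l(\mu_d)\big)_{l\le k}$$
satisfies the hypothesis of Theorem 1 with $m_i=x_{id}^2$, and $J_0(\theta)\le J_0(\beta_d)/s_k(\mu_d)$. Hence $\phi_ks_k(\mu_d)\le CJ_0(\beta_d)$. Weyl's inequality $s_{p(k-1)+1}(\sum_d\mu_d)\le\sum_ds_k(\mu_d)$ completes the proof. □

We record two consequences. Since $a_j\le ka_k/j$ for $j\ge k$, every $\beta$ with $J(\beta)\le V$ satisfies
$$\sum_{j>p(k-1)}s_j(Z\beta)^2\le Cp\sum_{j\ge k}a_j^2\le Cp\,ka_k^2.\tag{B.2}$$
Also, if $k(\tau)$ is the first index with $a_k<\tau$, then the definition of $\Psi$ gives
$$\{k(\tau)-1\}\tau^2\le\Psi(\tau),\qquad k(\tau)\,a_{k(\tau)}^2\le\Psi(\tau).\tag{B.3}$$

### C. Proof of Theorem 2 and Remark 3

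We use two standard facts about a matrix $G$ with $n$ rows and independent $N(0,1)$ entries.

First, if $G$ has $K\le n$ columns, then $\mathbb P\{s_K(G)\le\sqrt n-\sqrt K-t\}\le e^{-t^2/2}$ [15, Theorem II.13]. Thus there is a universal $c_0>0$ such that
$$\mathbb P\{s_K(G)\ge c_0\sqrt n\}\ge3/4\qquad(K\le n/2).\tag{C.1}$$
The finitely many small values of $n$ are covered because $G$ has full rank almost surely.

Second, for a fixed matrix $A$, we have $\mathbb E\|GA\|_{\rm op}\le\sqrt n\|A\|_{\rm op}+\|A\|_F$ [16, Proposition 10.1]. The variance of $\|GA\|_{\rm op}$ is at most $\|A\|_{\rm op}^2$ by the Gaussian Poincaré inequality. Applying this to the error scores beyond the $K$th, and using monotone convergence, gives
$$\mathbb E\,s_{K+1}(\varepsilon)^2\le C(n\lambda_K+\sigma^2).\tag{C.2}$$

**Part 1. Proof of (a).** Fix $k$ with $a_k>0$, and put $t=\min(1,a_k/\sigma)$. In (B.1), take $v_j=t\sum_l\eta_{jl}\sqrt{\lambda_l}\,e_l$, where the $\eta_{jl}$ are independent uniform signs. Then $\|v_j\|=t\sigma\le a_k$.

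The coordinate of $y$ along $u_j\otimes e_l$ is $\sqrt{\lambda_l}\{t\eta_{jl}+N(0,1)\}$. The rest of the data is independent of this coordinate and its sign. Since $t\le1$, the Bayes squared error for the mean of this coordinate is at least $ct^2\lambda_l$. Summing over $j$ and $l$ gives $R\ge ck\min(\sigma^2,a_k^2)$. Now maximize over $k$.

**Part 2. Proof of (b).** By (B.1), the class contains a signal with $2K$ singular values equal to $s$, for any finite $s\le a_{2K}$. Every projection of rank $K$ loses at least $Ks^2$ of its squared norm. Hence $T_K\ge Ka_{2K}^2$.

Next suppose $\lambda_K>0$, fix $k$ with $a_k>0$, and put
$$s=\min\{a_k,\ c_0\sqrt{n\lambda_K}/4\}.$$
Since $\lambda_l\to0$, we can choose $k$ eigenfunctions $\psi_1,\dots,\psi_k$ of $\Sigma$, all of index greater than $K$, whose eigenvalues are at most $s^2/n$. Let $Q$ project on their span, and take $\mu=Z\beta=s\sum_ju_j\otimes\psi_j$.

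The scores of $y$ along $e_1,\dots,e_K$ contain no signal. By (C.1), $s_K(y)\ge c_0\sqrt{n\lambda_K}\ge4s$ with probability at least $3/4$. Also $\mathbb E\|Qy\|^2\le2ks^2$, so $\|Qy\|^2\le4ks^2$ with probability at least $1/2$. Both events hold with probability at least $1/4$.

On their intersection, the operator inequality $\sum_iy_i\otimes y_i\succeq s_K(y)^2P_K$ gives
$$\operatorname{tr}(QP_K)\le\frac{\|Qy\|^2}{s_K(y)^2}\le\frac k4.$$
Consequently,
$$\|(I-P_K)\mu\|^2=s^2\{k-\operatorname{tr}(QP_K)\}\ge\tfrac34ks^2.$$
Taking expectations and maximizing over $k$ gives $T_K\ge c\Psi(\sqrt{n\lambda_K})$. Together with (2.2), this proves (b).

**Part 3. Proof of (c).** We may assume $a_{2K}<\infty$. Put $\tau^2=\sigma^2+n\lambda_K$, $k=\min\{k(\tau),2K\}$ and $r=p(k-1)$. Then $L\ge r+K$.

Let $\mu=Z\beta$ with $J(\beta)\le V$, and let $\Pi$ project on its leading $\min(r,n)$ left singular vectors. This projection is deterministic. Writing $\Pi\mu=\Pi y-\Pi\varepsilon$, we obtain
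$$\|(I-P_L)\mu\|^2\le\|(I-\Pi)\mu\|^2+2r\,s_{L+1}(y)^2+2\|\Pi\varepsilon\|^2.$$
The first term is at most $Cpka_k^2$ by (B.2), and $\mathbb E\|\Pi\varepsilon\|^2\le r\sigma^2$. Weyl's inequality and Corollary 1 give
$$s_{L+1}(y)\le s_{r+1}(\mu)+s_{K+1}(\varepsilon)\le Ca_k+s_{K+1}(\varepsilon).$$
By (C.2) and then (B.3),
$$T_L\le Cp\{(k-1)\tau^2+ka_k^2\}\le Cp\{\Psi(\tau)+Ka_{2K}^2\}.$$
Finally, $\Psi(\tau)\le\Psi(\sigma)+\Psi(\sqrt{n\lambda_K})$. The bound on $R_L$ follows from (a) and (2.2).

**Part 4. Centering.** Centering does not increase $\|Qy\|$. It replaces $G$ in (C.1) by a Gaussian matrix with $n-1$ rows, which changes only $c_0$. Part 2 therefore applies to the centered basis.

Adding the sample mean raises the rank of the projection, and $\operatorname{tr}(QP_K)$, by at most one. The two losses in Part 2 become at least $(K-1)s^2$ and $(3k/4-1)s^2$, and the latter is at least $ks^2/4$ for $k\ge2$.

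Part 3 uses only that $(I-P_L)y$ has operator norm at most $s_{L+1}(y)$. This remains true for the centered basis with the mean added, because centering does not increase singular values. □

### D. Proof of Theorem 3 and Corollary 2

We split the noise into a part of small total variance and a part controlled by the penalty, as is done with Laplacian eigenvectors in [17]. Here the splitting comes from Corollary 1 by duality.

**Part 1. Splitting the noise.** Write $J(\beta)=\sum_e\|(D\beta)_e\|$, where the real matrix $D$ has at most $pn^2$ rows. Let $k=k(\sigma)$. Since $a_1\ge\sigma$, we have $k\ge2$, and (B.3) gives
$$k-1\le\frac{\Psi(\sigma)}{\sigma^2},\qquad\frac k{\phi_k}\le\frac{k\sigma}V\le\frac{2\Psi(\sigma)}{\sigma V}.$$

Let $H$ be any $np\times n$ matrix, viewed as a coefficient array with values in $\mathbb R^n$. Bound the sum of the first $p(k-1)$ singular values of $ZH$ by Cauchy–Schwarz. Bound the others by Corollary 1 and $1/\phi_j\le k/(j\phi_k)$, for $k\le j\le n$. Since the trace is at most the sum of the singular values,
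$$\operatorname{tr}(ZH)\le A_1\|ZH\|_F+A_2\sum_e\|(DH)_e\|,\qquad A_1^2=\frac{p\Psi(\sigma)}{\sigma^2},\quad A_2=\frac{Cp\ell\,\Psi(\sigma)}{\sigma V}.$$
By the Hahn–Banach theorem, there are matrices $M$ and $W$ with
$$Z^\top=Z^\top M+D^\top W,\qquad\|M\|_F\le A_1,\qquad\max_e\|W_{e,:}\|\le A_2.$$
Thus, for every $h\in\mathcal H^{np}$,
$$\langle\varepsilon,Zh\rangle\le\|M\varepsilon\|\,\|Zh\|+\max_e\|(W\varepsilon)_e\|\,J(h).\tag{D.1}$$

We have $\mathbb E\|M\varepsilon\|^2\le p\Psi(\sigma)$. Gaussian concentration gives $\mathbb P\{\|(W\varepsilon)_e\|>A_2\sigma(1+t)\}\le e^{-t^2/2}$. Taking $t^2=2\log(pn^4)$ shows that, for $C_0$ large enough, the event $F=\{\max_e\|(W\varepsilon)_e\|\le\alpha_2\}$ has probability at least $1-n^{-2}$.

**Part 2. The risk bound.** Put $h=\widehat\beta-P\beta$. Comparison of $\widehat\beta$ with $P\beta$ in (2.1) gives
$$\tfrac12\|Zh\|^2\le\langle\varepsilon,Zh\rangle+\alpha_2\{J(P\beta)-J(\widehat\beta)\}.$$
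Here $J(P\beta)\le V$ and $J(h)\le J(\widehat\beta)+V$. On $F$, (D.1) therefore yields $\|Zh\|^2\le4\|M\varepsilon\|^2+8\alpha_2V$.

Off $F$, Cauchy–Schwarz gives $\|Zh\|^2\le4\|\varepsilon\|^2+4\alpha_2V$, and
$$\mathbb E\big[\|\varepsilon\|^2\mathbf 1_{F^c}\big]\le\frac{(\mathbb E\|\varepsilon\|^4)^{1/2}}n\le\sqrt3\,\sigma^2\le\sqrt3\,\Psi(\sigma).$$
Hence $\mathbb E\|Zh\|^2\le Cp\ell^{3/2}\Psi(\sigma)$. Theorem 3 follows from
$$\|Z(\widehat\beta-\beta)\|^2=\|Zh\|^2+\|(I-P)Z\beta\|^2.$$

**Part 3. Proof of Corollary 2.** Let $t=\sqrt{n\lambda_K}/\sigma\ge1$. Choose $k$ with $\Psi(\sigma)=kv^2$, where $v=\min(\sigma,a_k)$.

If $k<t$, then $a_1\ge t\sigma$ gives $\Psi(t\sigma)\ge t^2\sigma^2\ge t\Psi(\sigma)$. If $k\ge t$, put $j=\lceil k/t\rceil$, so that $j\le\min(k,2k/t)$. Then $a_j\ge ka_k/j\ge tv/2$, and
$$\Psi(t\sigma)\ge j\,t^2v^2/4\ge t\,\Psi(\sigma)/4.$$
In both cases, Theorem 2(b) gives $R_K\ge ct\Psi(\sigma)$. Theorem 3 with $P=I$ completes the proof. □
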